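# Tangent sets to the solution set of the eikonal equation in $W^{1,\infty}$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $E$ be the set of functions with $|\nabla u|=1$ a.e. in a bounded Lipschitz domain of $\mathbb R^N$, $N\ge2$. We study its tangent sets in the norm of $W^{1,\infty}$. If $N=2$ and $u\in E$ is $C^1$ off a closed null set, then $v$ is tangent at $u$ exactly when $\nabla u\cdot\nabla v=0$ and $|\nabla v|^2$ is a uniform limit of functions $\nabla u\cdot\nabla w$ with $w$ Lipschitz. The same holds in every dimension if $\nabla u$ and $\nabla v$ are a.e. continuous. For $N\ge3$ it fails for general $v$, even when $u$ is affine. For functions with a.e. continuous gradients we also obtain an exact convex formula for the distance to $E$, and a criterion for second order tangency. In contrast, a function with $|\nabla u|\le1$ which is typical for uniform convergence belongs to $E$ and, modulo constants, lies at distance $2$ from all its other elements.

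**Key-words:** tangent cone, second order tangent sets, eikonal equation, convex integration

## 1 Introduction

This paper deals with a pointwise equality constraint on the gradient. In elastoplastic torsion the stress function satisfies $|\nabla u|\le1$, and the cross section is fully plastic when equality holds a.e. We ask in which directions such a state can be varied so that it stays fully plastic, the variation of the stress being measured uniformly.

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded Lipschitz domain. Put $F(u)=1-|\nabla u|^2$ and
$$B=\{u\in W^{1,\infty}(\Omega)\mid F(u)\ge0\},\qquad E=\{u\in W^{1,\infty}(\Omega)\mid F(u)=0\}.$$
Relations between measurable functions hold a.e., and $\|\cdot\|$ is the norm of $L^\infty$. Additive constants play no role, so we measure the distance to $E$ by
$$d(P)=\inf_{U\in E}\|\nabla U-\nabla P\|.$$
For $u\in E$, the inner tangent cone, the outer tangent cone and the second inner tangent set are, with $t\downarrow0$,
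$$T'_E(u)=\{v\mid d(u+tv)=o(t)\},\qquad T^1_E(u)=\{v\mid \liminf d(u+tv)/t=0\},$$
$$T''_E(u,v)=\{w\mid d(u+tv+\tfrac{t^2}2w)=o(t^2)\}.$$

Tangent sets to the convex set $B$ were studied by Bednarczuk, Pierre, Rouy and Sokołowski [3], starting from results of Cominetti and Penot [8].

**Proposition 1.1** ([3], Theorems 2.1, 2.2) *For $u\in B$, the cone $T'_B(u)$ consists of those $v$ for which $\|1_{Q_n}(\nabla u\cdot\nabla v)_+\|\to0$, where $Q_n=\{F(u)\le1/n\}$.*

For $u\in E$ this condition reads $\nabla u\cdot\nabla v\le0$, which suggests that $T'_E(u)$ should be given by $\nabla u\cdot\nabla v=0$. On an interval, Remark 2.1 of [3] constructs variations with exactly prescribed values of $F$ by solving a quadratic equation. This is the kind of construction that an equality constraint requires, but it has no direct analogue for $N\ge2$.

**Proposition 1.2** *The range of $F$ has empty interior in $L^\infty(\Omega)$.*

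**Proof.** Let $M=\|\nabla u\|$. If $M=0$, then $F(u)+\varepsilon$ is not in the range for any $\varepsilon>0$. Otherwise let $0<\varepsilon<M$. Take an open set $O$ which contains all segments in $\Omega$ with rational ends and has smaller measure than $\{|\nabla u|>M-\varepsilon\}$. Put $g=\min(|\nabla u|,M-\varepsilon)$ on $O$ and $g=|\nabla u|$ elsewhere.

If $g=|\nabla U|$, then $U$ is $(M-\varepsilon)$-Lipschitz along all these segments. This gives $g\le M-\varepsilon$, which is false. Thus $1-g^2$ is not in the range, although it is within $2M\varepsilon$ of $F(u)$. □

Thin dense sets of this kind are familiar from the theory of intrinsic distances, see e.g. [15]. The hypotheses of Lyusternik's theorem, and of its 2-regular extension [1], [2], make $F(u)$ an interior point of the range. So they are never satisfied here. Nevertheless we borrow the cone of that theory, with the range of $F'(u)$ replaced by its closure:
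$$R(u)=\text{the closure in }L^\infty(\Omega)\text{ of }\{\nabla u\cdot\nabla w\mid w\in W^{1,\infty}(\Omega)\},$$
$$H(u)=\{v\in W^{1,\infty}(\Omega)\mid \nabla u\cdot\nabla v=0,\ |\nabla v|^2\in R(u)\}.$$

A function $g$ is *a.e. continuous* if $\operatorname{ess\,lim}_{x\to x_0}g(x)=g(x_0)$ for almost all $x_0$. Let $X$ be the closed subspace of $W^{1,\infty}(\Omega)$ formed by the functions with a.e. continuous gradient (cf. the essentially smooth functions of [4]). We call $u$ *piecewise smooth* if it is $C^1$ on an open subset of full measure.

Our main results are Theorems 3.1, 3.2 and 5.3. They state that, for $u\in E$:

- $T'_E(u)=T^1_E(u)=H(u)$ if $N=2$ and $u$ is piecewise smooth;
- the three cones have the same intersection with $X$ if $N\ge2$ and $u\in X$;
- $T^1_E(u)\ne H(u)$ if $N\ge3$ and $u=x_1$.

For $u=x_1$ on a square, the tangent cone consists of the functions $v(x_2)$ for which $|v'|$ is uniformly continuous, the sign of $v'$ being arbitrary. Second tangent sets are treated in Section 4.

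The closest constructions that we know come from the existence theory for a.e. solutions [9]. We use the pyramids of Cellina [7] and Friesecke [11], and folding maps in the sense of [10]. The correction of an error $\varepsilon$ by an oscillation of slope $\sqrt\varepsilon$ goes back to Nash [13]. We know of no earlier description of the tangent sets to $E$ in the Lipschitz norm.

**Remark 1.1** Outside the cases above we do not determine the cone in general. In particular, we do not know which elements of $H(x_1)\setminus X$ are tangent when $N\ge3$.

## 2 The distance to $E$

A *folding* of an open set $V$ is a Lipschitz map $\Phi:V\to\mathbb R^N$ such that $D\Phi$ is orthogonal a.e. We call $P\in W^{1,\infty}(\Omega)$ *tame* if almost every point has a neighbourhood with a folding $\Phi$ for which $D\Phi\,\nabla P$ is a.e. continuous. Elements of $X$ are tame, with $\Phi=\mathrm{id}$.

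We begin with a version of the pyramid construction in which the faces need not be flat.

**Lemma 2.1** *Let $U\in W^{1,\infty}(\Omega)$, and let $Z(x)$, $x\in\Omega$, be subsets of a fixed ball. Suppose that for almost every $x_0$ there are finitely many functions $U_j$, Lipschitz near $x_0$ and differentiable at $x_0$, such that*
$$\nabla U_j(x)\in Z(x)\ \text{ a.e. near }x_0,\qquad \nabla U(x_0)\in\operatorname{int}\operatorname{co}\{\nabla U_j(x_0)\}.$$
*Then for each $\eta>0$ there is $\tilde U\in W^{1,\infty}(\Omega)$ with $\nabla\tilde U(x)\in Z(x)$ a.e., $|\tilde U-U|\le\eta$, and $\tilde U=U$ on $\partial\Omega$. If all the $U_j$ are affine, one can take $\tilde U\in X$.*

**Proof.** Let $x_0$ be such a point, at which $U$ is also differentiable. Put
$$f(x)=\max_j\,[(U_j-U)(x)-(U_j-U)(x_0)].$$
On a small closed ball $\bar B(x_0,r)\subset\Omega$ we have $c|x-x_0|\le f(x)\le C|x-x_0|$ with $c>0$. Take $0<s<\min(cr,\eta)$ such that $\{f=s\}$ is null; this excludes only countably many $s$. The compact set $D=\{x\in\bar B(x_0,r)\mid f(x)\le s\}$ lies between the closed balls of radii $s/C$ and $s/c$.

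The function $z_D=1_D(f-s)$ is Lipschitz, and $|z_D|\le\eta$. On $D$, the sum $U+z_D$ is a maximum of functions $U_j+\text{const}$. Hence its gradient belongs to $Z(x)$ a.e. on $D$, and the gradients of all the $z_D$ are uniformly bounded.

The sets $D$ form a regular Vitali cover of almost all of $\Omega$. By Vitali's theorem ([14], Chapter IV), countably many disjoint ones, $D_k$, cover almost all of $\Omega$. Take $\tilde U=U+\sum_kz_{D_k}$. If the $U_j$ are affine, then $\tilde U$ is affine near almost every point. □

For tame $P$, the distance to the nonconvex set $E$ is the value of a convex problem on $B$.

**Theorem 2.1** *If $P$ is tame, then*
$$d(P)^2=\inf_{U\in B}\big\|\,|\nabla U-\nabla P|^2+F(U)\,\big\|.\tag{1}$$
*If $P\in X$, then $d(P)$ is also the distance from $P$ to $E\cap X$.*

**Proof.** The inequality $\ge$ follows from $E\subset B$. For the converse, note that
$$\ell_x(q)=|q-\nabla P(x)|^2+1-|q|^2=1-2q\cdot\nabla P(x)+|\nabla P(x)|^2$$
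is affine in $q$. Let $U\in B$ and $\rho>\|\ell_x(\nabla U)\|^{1/2}$. Replacing $U$ by $(1-\varepsilon)U$, we may assume $|\nabla U|<1$. Put
$$Z(x)=\{\xi\mid |\xi|=1,\ \ell_x(\xi)<\rho^2\}=\{\xi\mid|\xi|=1,\ |\xi-\nabla P(x)|<\rho\}.$$
Since $N\ge2$, each $q$ with $|q|<1$ lies on a chord of the unit sphere orthogonal to $\nabla P(x)$, and $\ell_x$ is constant on this chord. So the open set $\{|q|<1,\ \ell_x(q)<\rho^2\}$ is contained in $\operatorname{co}Z(x)$. Consequently, for almost every $x_0$, the vector $\nabla U(x_0)$ is interior to the convex hull of finitely many $\xi_j\in Z(x_0)$.

Countably many of the neighbourhoods in the definition of tameness cover almost all of $\Omega$. We may therefore assume that a folding $\Phi$ is differentiable at $x_0$, that $Q=D\Phi(x_0)$ is orthogonal, and that $D\Phi\nabla P$ has the essential limit $Q\nabla P(x_0)$ at $x_0$. Put $U_j=(Q\xi_j)\cdot\Phi$. Then $|\nabla U_j|=1$, $\nabla U_j(x_0)=\xi_j$, and
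$$|\nabla U_j-\nabla P|=|Q\xi_j-D\Phi\nabla P|<\rho\quad\text{a.e. near }x_0.$$
Lemma 2.1 gives $d(P)\le\rho$. If $P\in X$, we take $\Phi=\mathrm{id}$, and the $U_j$ are affine. □

The distance can also be estimated by means of the linearized equation. Put
$$\lambda(P)=\inf_{z\in W^{1,\infty}(\Omega)}\Big(\|\nabla z\|+\|F(P)-2\nabla P\cdot\nabla z\|^{1/2}\Big).$$

**Corollary 2.1** *For every $P$ we have $\lambda(P)\le2d(P)$. For tame $P$ we have $d(P)\le3\lambda(P)\le3\|F(P)\|^{1/2}$.*

**Proof.** We use the identity
$$F(P)-2\nabla P\cdot\nabla z=F(P+z)+|\nabla z|^2.\tag{2}$$
Taking $z$ with $P+z\in E$ gives the first claim.

Now let $z$ be arbitrary, and let $\delta$ be the corresponding value in the definition of $\lambda$. By (2), $|F(P+z)|\le\delta^2$. Hence $U=(P+z)/\sqrt{1+\delta^2}$ satisfies $0\le F(U)\le2\delta^2$ and $|\nabla U-\nabla P|\le2\delta$. By (1), $d(P)^2\le6\delta^2$. The last inequality comes from $z=0$. □

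In dimension three or more the same argument produces arcs.

**Theorem 2.2** *Let $N\ge3$. Any $u_0,u_1\in E\cap X$ are joined by an arc $(u_s)_{0\le s\le1}$ in $E\cap X$ such that*
$$\|\nabla u_s-\nabla u_{s'}\|\le C\,\|\nabla u_0-\nabla u_1\|\,|s-s'|^{1/2},$$
*where $C$ is an absolute constant.*

**Proof.** We may assume $\delta=\|\nabla u_0-\nabla u_1\|>0$. Let $\rho>\delta/\sqrt2$. At $q=\frac12(\nabla u_0+\nabla u_1)$, the functions $\ell_x$ associated with $P=u_0$ and $P=u_1$ both equal $\frac12|\nabla u_0-\nabla u_1|^2\le\delta^2/2$.

Repeat the proof of Theorem 2.1 with $U=\frac{1-\varepsilon}2(u_0+u_1)$, with the intersection of the two sets $Z(x)$, and with chords orthogonal to both gradients. Such chords exist since $N\ge3$. We obtain $u_{1/2}\in E\cap X$ within $\rho$ of $u_0$ and of $u_1$.

By iteration we define $u_s$ for dyadic $s$, so that neighbours of generation $k$ are within $(2-2^{-k})2^{-k/2}\delta$ of each other. Summation over generations gives the estimate. It extends to $[0,1]$ because $E\cap X$ is closed. □

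## 3 The first tangent cone to $E$

One inclusion needs no regularity.

**Theorem 3.1** *For every $u\in E$ we have $T'_E(u)\subset T^1_E(u)\subset H(u)$.*

**Proof.** Let $u+t_nv_n\in E$, with $t_n\downarrow0$ and $v_n\to v$. Then $2\nabla u\cdot\nabla v_n+t_n|\nabla v_n|^2=0$, so $\nabla u\cdot\nabla v=0$. Moreover, the functions $|\nabla v_n|^2=\nabla u\cdot\nabla(-2v_n/t_n)$ converge to $|\nabla v|^2$ in $L^\infty$. □

For the converse we first examine $R(u)$ near a point $x_0$ around which $u\in E$ is $C^1$. A solution of $|\nabla u|=1$ which is differentiable throughout an open set has a locally Lipschitz gradient there ([6]; see also [12], Theorem 1).

Put $\nu=\nabla u$. The integral curves of $\nu$ have unit speed, and the locally 1-Lipschitz function $u$ grows along them at unit rate. Hence they are straight. Near $x_0$ and for small $r$, the flow of $\nu$ is therefore the bi-Lipschitz map $\phi_r(x)=x+r\nu(x)$. By Fubini's theorem, for Lipschitz $w$,
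$$w\circ\phi_r-w=\int_0^r(\nu\cdot\nabla w)\circ\phi_s\,ds\quad\text{a.e. near }x_0.\tag{3}$$

**Lemma 3.1** *Let $u\in E$ be $C^1$ near $x_0$. If $h\in R(u)$ and $|h\circ\phi_r-h|\le C|r|$ near $x_0$ for small $r$, then $h$ has a continuous representative near $x_0$. This applies to $h=|\nabla v|^2$ for each $v\in H(u)$.*

**Proof.** By (3), the average $\frac1r\int_0^rh\circ\phi_s\,ds$ is, for fixed $r$, a uniform limit of continuous functions. These averages converge uniformly to $h$ as $r\to0$.

If $v\in H(u)$, then $v\circ\phi_r=v$ by (3). Hence $\nabla v=(I+rD\nu)^T(\nabla v\circ\phi_r)$, which gives the required bound for $|\nabla v|^2$. □

**Lemma 3.2** *Let $N=2$, let $u\in E$ be piecewise smooth, and let $v\in H(u)$. Then $u+tv$ is tame for every $t$.*

**Proof.** Identify $\mathbb R^2$ with $\mathbb C$, and let $u$ be $C^1$ near $x_0$. Let $\gamma$ be the integral curve of $i\nu$ with $\gamma(0)=x_0$. Write $\nu(\gamma(s))=e^{i\theta(s)}$, with $\theta$ Lipschitz. The map $\Psi(r,s)=\gamma(s)+re^{i\theta(s)}$ satisfies
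$$\Psi_r=e^{i\theta},\qquad\Psi_s=(1+r\theta')\,ie^{i\theta}.$$
On a small square its differential is uniformly close to a fixed rotation, so it defines bi-Lipschitz coordinates. In these coordinates $\nu=e^{i\theta(s)}$ and $v=\psi(s)$. Let $\sigma(s)=1$ where $\psi'(s)\ge0$, and $\sigma(s)=-1$ elsewhere. Then
$$\nabla v=\frac{\psi'}{1+r\theta'}\,i\nu=\sigma|\nabla v|\,i\nu.\tag{4}$$

We fold the plane along the lines $s=\text{const}$ according to the measurable sign $\sigma$. Put
$$\alpha(s)=\int_0^s\sigma\theta',\qquad \Phi(\Psi(r,s))=re^{i\alpha(s)}+\int_0^s\sigma\,ie^{i\alpha}.$$
The partial derivatives of the last expression are $e^{i\alpha}$ and $\sigma(1+r\theta')ie^{i\alpha}$. Thus, for every vector $\xi$,
$$D\Phi\,\xi=e^{i\alpha}\big(\nu\cdot\xi+i\sigma\,(i\nu)\cdot\xi\big).\tag{5}$$
So $\Phi$ is a folding, and $D\Phi\nabla(u+tv)=e^{i\alpha}(1+it|\nabla v|)$. This is continuous by Lemma 3.1. □

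**Theorem 3.2** *Let $u\in E$ and $v\in H(u)$. Then $v\in T'_E(u)$ in each of the following cases:*

*(i) $u,v\in X$;*

*(ii) $N=2$ and $u$ is piecewise smooth.*

**Proof.** In both cases $P=u+tv$ is tame. Given $\varepsilon>0$, choose $w$ with $\|\nabla u\cdot\nabla w+|\nabla v|^2\|\le\varepsilon$. For $z=t^2w/2$ we have
$$F(P)-2\nabla P\cdot\nabla z=-t^2(|\nabla v|^2+\nabla u\cdot\nabla w)-t^3\nabla v\cdot\nabla w.$$
Corollary 2.1 gives $\limsup_{t\downarrow0}d(u+tv)/t\le3\sqrt\varepsilon$. □

At a classical solution, the quadratic condition in $H(u)$ is a continuity requirement.

**Theorem 3.3** *Let $u\in E\cap W^{2,\infty}(\Omega)$, and let $v\in W^{1,\infty}(\Omega)$ satisfy $\nabla u\cdot\nabla v=0$. If $N\ge3$, assume also that $v\in X$. Then*
$$|\nabla v|\in C(\bar\Omega)\ \Longrightarrow\ v\in T'_E(u)\ \Longrightarrow\ |\nabla v|\in C(\Omega).$$

**Proof.** The second implication follows from Theorem 3.1 and Lemma 3.1. For the first, by Theorem 3.2, it suffices to show that $C(\bar\Omega)\subset R(u)$.

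Extend $u$ to a compactly supported element of $W^{2,\infty}(\mathbb R^N)$, and let $\phi_s$ be the flow of $\nabla u$. Let $h$ be Lipschitz with support in $O=\{|\nabla u|>1/2\}$. The restrictions of such functions are dense in $C(\bar\Omega)$. The Lipschitz function $w=-\int_0^L(1-s/L)\,h\circ\phi_s\,ds$ satisfies
$$\nabla u\cdot\nabla w=h-\frac1L\int_0^Lh\circ\phi_s\,ds.$$
Since $\frac d{ds}u\circ\phi_s=|\nabla u|^2\circ\phi_s$, an orbit spends a time of at most $4\operatorname{osc}u$ in $O$. So the last term tends to zero uniformly as $L\to\infty$. □

**Remark 3.1** Let $\Omega=(0,1)^2$ and $u=x_1$. For $h\in R(u)$, each integral $\int_\alpha^\beta h\,dx_1$ belongs to $C[0,1]$. Hence
$$T'_E(u)=T^1_E(u)=\{v(x_2)\mid v\text{ is Lipschitz and }|v'|\in C[0,1]\}.$$
This cone contains $x_2$ and $|x_2-\frac12|$ but not their sum, so it is not convex.

For $v=(x_2-\frac12)_+$ we get $d(u+tv)\ge ct$ for small $t$, while $\|F(u+tv)\|=t^2$. Thus the exponent $1/2$ in Corollary 2.1 is optimal.

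**Remark 3.2** Let $N=2$, $u\in E\cap C^1(\Omega)$ and $v\in T'_E(u)$. By (4) and Lemma 3.1, $\theta'$ is continuous wherever $|\nabla v|>0$, so $u$ is $C^2$ there. If $u$ is $C^2$ on no open set, only constants are tangent.

**Remark 3.3** In case (i) of Theorem 3.2, with $N\ge3$, the vector $v$ is the initial velocity of a continuous arc in $E$. Indeed, choose $U_j\in E\cap X$ with $U_j=u+v/j+o(1/j)$. By Theorem 2.2, $U_j$ and $U_{j+1}$ can be joined by an arc of diameter $o(1/j)$.

## 4 Second tangent set to $E$

Second order tangency involves the expansion of $F$ up to order four.

**Theorem 4.1** *Let $u\in E$ and $w\in T''_E(u,v)$. Then*
$$\nabla u\cdot\nabla v=0,\qquad\nabla u\cdot\nabla w+|\nabla v|^2=0,\tag{6}$$
*and there are $z_t\to0$ in $W^{1,\infty}(\Omega)$ such that*
$$\Big\|\nabla(u+tv)\cdot\nabla z_t+t\,\nabla v\cdot\nabla w+\frac{t^2}4|\nabla w|^2\Big\|=o(t^2).\tag{7}$$
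*Moreover, (7) implies $\nabla v\cdot\nabla w\in R(u)$.*

**Proof.** For $P_t=u+tv+\frac{t^2}2w$ we have
$$-F(P_t)=2t\nabla u\cdot\nabla v+t^2(\nabla u\cdot\nabla w+|\nabla v|^2)+t^3\nabla v\cdot\nabla w+\frac{t^4}4|\nabla w|^2.$$
Since $d(P_t)=o(t^2)$, also $\|F(P_t)\|=o(t^2)$. This gives (6).

Assume (6) and put $z=t^2z_t/2$. Then $-t^{-2}(F(P_t)-2\nabla P_t\cdot\nabla z)$ equals the function in (7) plus $\frac{t^2}2\nabla w\cdot\nabla z_t$. So, under (6), condition (7) is equivalent to $\lambda(P_t)=o(t^2)$. This holds by Corollary 2.1.

Finally, dividing (7) by $t$ shows that $\nabla u\cdot\nabla(-z_t/t)\to\nabla v\cdot\nabla w$ in $L^\infty$. □

**Theorem 4.2** *Let $u\in E$. Conditions (6) and (7) imply $w\in T''_E(u,v)$ in each of the following cases:*

*(i) $u,v,w\in X$;*

*(ii) $N=2$, $u$ is piecewise smooth, and $\nabla v\ne0$ a.e.*

**Proof.** As just seen, $\lambda(P_t)=o(t^2)$. It remains to check that $P_t$ is tame, which is clear in case (i).

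In case (ii), (6) gives $v\in H(u)$. Almost every point therefore has a neighbourhood in which $u$ is $C^1$ and $|\nabla v|$ is continuous and bounded away from zero. In the coordinates of Lemma 3.2, (4) and (6) yield
$$w(r,s)-w(0,s)=-\frac{r\,\psi'(s)^2}{1+r\theta'(s)}.$$
The left side is Lipschitz in $s$. Taking reciprocals for two nonzero values of $r$, we see that $\psi'^2$ and $\theta'$ are Lipschitz. Hence $\nabla v\cdot\nabla w=\psi'w_s/(1+r\theta')^2$ is Lipschitz in $r$, uniformly in $s$. It belongs to $R(u)$ by (7), so it is continuous by Lemma 3.1. By (5),
$$D\Phi\nabla w=e^{i\alpha}\Big(-|\nabla v|^2+i\,\frac{\nabla v\cdot\nabla w}{|\nabla v|}\Big)$$
is continuous as well. □

**Remark 4.1** Equations (6) alone do not suffice. Let $\Omega=(0,1)^2$, $u=x_1$, and $v=v(x_2)\in C^1[0,1]$ with $v'>0$. We claim that $T''_E(u,v)$ is empty unless $v\in C^2[0,1]$, and that in this case
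$$T''_E(u,v)=\{-x_1v'(x_2)^2+c(x_2)\mid c\in C^1[0,1]\}.$$

Indeed, (6) gives this form of $w$, with $v'^2$ and $c$ Lipschitz. Integrating $\nabla v\cdot\nabla w\in R(u)$ over $0<x_1<\frac12$ and $\frac12<x_1<1$ shows that $(v'^2)'$ and $c'$ are continuous.

Conversely, extend $v\in C^2$ and $c\in C^1$ with compact support. Let $c_t$ be a mollification of $c$ at scale $t$, and put $p=tv'+\frac{t^2}2c_t'$. Then $\|p\|_{C^1}=O(t)$, so for small $t$ the lines $x_2=y+x_1p(y)/\sqrt{1-p(y)^2}$ foliate the strip $0\le x_1\le1$. The method of characteristics gives $U\in E$ with $\nabla U=(\sqrt{1-p(y)^2},p(y))$ on these lines. Substituting $y=x_2-tx_1v'(x_2)+O(t^2)$, we find $\|\nabla U-\nabla P_t\|=o(t^2)$.

The doubling of the order persists for higher expansions.

**Proposition 4.1** *Let $u,v_1,\dots,v_k\in X$ and $v_{k+1},\dots,v_{2k}\in W^{1,\infty}(\Omega)$. Then*
$$\Big\|F\Big(u+\sum_{j\le2k}t^jv_j\Big)\Big\|=O(t^{2k+1})\quad\Longrightarrow\quad d\Big(u+\sum_{j\le k}t^jv_j\Big)=O(t^{k+1/2}).$$
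*If only $O(t^{2k})$ is assumed, the distance need not be $o(t^k)$.*

**Proof.** Apply (2) and Corollary 2.1 with $z=\sum_{j>k}t^jv_j$. For the last claim take $x_1+t^k(x_2-\frac12)_+$ and use Remark 3.1. □

## 5 Rigid elements

We now show that the regularity assumptions in Theorem 2.1 and Theorem 3.2 (i) cannot simply be dropped.

Let $\omega\subset\mathbb R^m$, $m\ge2$, be a bounded Lipschitz domain, and let $a\in C(\bar\omega)$ be positive. The set $B_a=\{v\in W^{1,\infty}(\omega)\mid|\nabla v|\le a\}$ is complete for the uniform distance. A property is *typical* if it holds on a residual subset of this space.

Part (i) below is a standard outcome of the Baire category method [9], and (ii) is in the spirit of [5]. The source of rigidity is (iii).

**Lemma 5.1** *A typical $v\in B_a$ has the following properties:*

*(i) $|\nabla v|=a$;*

*(ii) no partial derivative of $v$ vanishes a.e. on a ball;*

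*(iii) if $z$ is Lipschitz and $b$ is continuous on an open set $V\subset\omega$, with $|\nabla z|\le b$ and $\nabla v\cdot\nabla z\ge0$ there, then*
$$a|\nabla z|^2\le b\,\nabla v\cdot\nabla z\quad\text{on }V.$$

**Proof.** $1^o$. The set of $v$ with $\int_\omega(a-|\nabla v|)<1/k$ is open, by lower semicontinuity. To see that it is dense, take $v_0\in B_a$ and apply Lemma 2.1 to $U=(1-\varepsilon)v_0$, with $Z(x)=\{(1-\varepsilon)a(x)<|\xi|<a(x)\}$ and affine $U_j$. Hence (i) is typical.

$2^o$. Let $I\subset\omega$ be a closed segment with rational ends and unit direction $e$. By a *tube* we mean a set
$$\{x+h\mid x\in I,\ h\perp e,\ |h|<r\}\subset\omega.$$
Let $G_{I,k}$ consist of those $v$ for which $a-|\partial_ev|$ has mean less than $1/k$ on some tube with $r<1/k$. This set is open, again by lower semicontinuity. We show that it is dense.

Given $v_0\in B_a$, put $v_1=(1-\varepsilon)v_0$ and $c=\varepsilon\min a$. Let $\pi$ be the nearest point projection on $I$. Choose $\rho>0$ so small that $(1-\varepsilon)a\circ\pi\le a$ on the $\rho$-neighbourhood of $I$, and put $\kappa=c(\rho-\operatorname{dist}(\cdot,I))_+$.

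The slope of $v_1$ along $I$ is at most $(1-\varepsilon)a$. So there is a zigzag function $\zeta$ of the variable $x\cdot e$ with
$$|\partial_e\zeta|=(1-\varepsilon)\,a\circ\pi,\qquad|\zeta-v_1|<c\rho\ \text{ on }I.$$
The function $v=\max(v_1-\kappa,\min(\zeta,v_1+\kappa))$ belongs to $B_a$, is within $c\rho$ of $v_1$, and equals $\zeta$ near $I$. For small $\varepsilon$ it lies in $G_{I,k}$.

Thus a typical $v$ lies in all the sets $G_{I,k}$. In particular it satisfies (ii).

$3^o$. Let $v$ satisfy (i) and lie in all the $G_{I,k}$, and let $z,b$ be as in (iii). Take a ball $V'\Subset V$ with centre $y_0$, and put $\beta=\sup_{V'}b$. Let $I=[y,y']\subset V'$ have rational ends, and let $S_k$ be the corresponding tubes.

Let $\sigma=\pm1$ be the sign of $\partial_ev$, and put $g=|\nabla v/a-\sigma e|$. Since $g^2=2(1-|\partial_ev|/a)$, the mean of $g$ on $S_k$ tends to zero. Where $\sigma=1$ we use $\partial_ez\le\beta$. Where $\sigma=-1$, the assumption $\nabla v\cdot\nabla z\ge0$ gives $\partial_ez\le\beta g$. In both cases
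$$\partial_ez\le\frac\beta2\Big(1+\frac{\partial_ev}a\Big)+2\beta g.$$
Average over $S_k$ and let $k\to\infty$. This yields
$$z(y')-z(y)\le\frac\beta2\Big[\Big(1+\frac{\operatorname{osc}_{V'}a}{a(y_0)}\Big)|y'-y|+\frac{v(y')-v(y)}{a(y_0)}\Big].$$
By continuity, this holds for all $y,y'\in V'$.

Suppose that $v$ and $z$ are differentiable at $y_0$, and shrink $V'$. At $y_0$ we get $e\cdot(2\nabla z-b\nabla v/a)\le b$ for all unit vectors $e$, that is, $|2\nabla z-b\nabla v/a|\le b$. Squaring and using (i) gives (iii). □

**Theorem 5.1** *A typical $u\in B$ belongs to $E$, and $\|\nabla u-\nabla U\|=2$ for every $U\in E$ such that $u-U$ is not constant.*

**Proof.** Use Lemma 5.1 with $a=1$. For $z=u-U$ we have $\nabla u\cdot\nabla z=\frac12|\nabla z|^2\ge0$. With $b=\|\nabla z\|$, part (iii) gives $|\nabla z|^2\le\frac b2|\nabla z|^2$. Hence $b\ge2$, while $b\le2$ is obvious. □

**Theorem 5.2** *For each $\varepsilon\in(0,1)$ there is $P\in W^{1,\infty}(\Omega)$ with $1-\varepsilon\le|\nabla P|\le1$ and $d(P)\ge1$.*

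**Proof.** Let $a$ be a nonconstant affine function of $x_2$ with values in $[1-\varepsilon,1]$ on $\Omega$. Let $P$ be typical in $B_a$.

Suppose that $U\in E$ and $|\nabla U-\nabla P|\le1$. Then $\nabla P\cdot\nabla U\ge0$, and (iii) with $z=U$, $b=1$ gives $a\le\nabla P\cdot\nabla U$. Hence $\nabla P=a\nabla U$. Taking the curl in the sense of distributions, we get $\partial_2a\,\partial_1U=0$. So $\partial_1P=0$, contrary to (ii). □

We finish by showing that case (ii) of Theorem 3.2 is special to the plane.

**Theorem 5.3** *Let $N\ge3$ and $u=x_1$. There is $v\in H(u)$ such that $|\nabla v|$ is smooth and positive on $\bar\Omega$, but $v\notin T^1_E(u)$.*

**Proof.** Write $y=(x_2,\dots,x_N)$, and let $\omega\subset\mathbb R^{N-1}$ be a cube containing the projection of $\Omega$. Put $a=\sqrt{M+x_2}$ with $M$ large, and let $v=v(y)$ be typical in $B_a$. Then $\partial_1v=0$ and $|\nabla v|^2=\partial_1(x_1a^2)$, so $v\in H(u)$.

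Suppose that $U_n=x_1+t_nv_n\in E$, with $t_n\downarrow0$ and $v_n\to v$. For large $n$ we have $\partial_1U_n>0$ and $\nabla_yU_n\cdot\nabla v\ge0$. Fix an open box $J\times\omega'\subset\Omega$.

$1^o$. We show that $\nabla_yU_n$ is parallel to $\nabla v$ in this box. For $[\tau,\tau+h]\subset J$ put
$$z=\frac1h\int_\tau^{\tau+h}U_n(s,\cdot)\,ds,\qquad q_n=\frac{U_n(\tau+h,\cdot)-U_n(\tau,\cdot)}h.$$
The vector $(q_n,\nabla z)$ is an average of unit vectors. So $|\nabla z|\le b$, where $b=\sqrt{1-q_n^2}$ is continuous on $\omega'$. Also $\nabla v\cdot\nabla z\ge0$. By (iii),
$$a|\nabla z|^2\le b\,\nabla v\cdot\nabla z.$$
Let $h=1/k\to0$. For almost all $(\tau,y)$ we have $\nabla z\to\nabla_yU_n$ and $b\to|\nabla_yU_n|$. Hence
$$a|\nabla_yU_n|^2\le|\nabla_yU_n|\,\nabla v\cdot\nabla_yU_n.$$
Since $|\nabla v|=a$, the two vectors are parallel.

$2^o$. Fix $\tau$ and $h$ such that the conclusion of $1^o$ holds a.e. on the sections $x_1=\tau$ and $x_1=\tau+h$, for all large $n$. Then $f_n=2(1-q_n)/t_n^2$ has gradient parallel to $\nabla v$. Since $\partial_1U_n=\sqrt{1-t_n^2|\nabla_yv_n|^2}$, we also have $f_n\to a^2$ uniformly on $\omega'$.

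For Lipschitz $f$ and $\varphi\in C_c^\infty(\omega')$,
$$\int f\,(\partial_2\varphi\,\partial_3v-\partial_3\varphi\,\partial_2v)=-\int\varphi\,(\partial_2f\,\partial_3v-\partial_3f\,\partial_2v).$$
The right side vanishes for $f=f_n$, and the left side is continuous under uniform convergence of $f$. So both sides vanish for $f=a^2=M+x_2$. This means that $\partial_3v=0$ on $\omega'$, contrary to (ii). □
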